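\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wh}{\widehat}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\title{An Elementary Proof of the Uniform Bound for Two-Step Sieve
Estimation of Structural Nonlinear Time Series Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\small
\textbf{Abstract:}
This paper gives a short proof of the main theorem of \citet{ballarin}, which
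bounds the sup-norm cost of using a first-step residual in the sieve estimation
of a structural nonlinear autoregression. We observe that the feasible and
infeasible estimators differ by an explicit affine function. Bounding this
function takes only a crude lower bound on the sieve Gram matrix, which we derive
under physical dependence by expanding a square and summing a telescoping series.
No matrix concentration inequality is used. The argument needs no density or
smoothness condition on the model, and it yields a smaller error term than the
original one.
\end{quote}

\section{Introduction}

Structural shocks are seldom observed. In block-recursive models with nonlinear
terms, \citet{ghkp} therefore recover the shock of interest as the residual of a
linear equation, and add this residual to the remaining equations as a regressor.
\citet{ballarin} lets the second step be a sieve regression. The main result of
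that paper, its Theorem~3.1, states that the residual adds at most
$O_P(\zeta_{K,n}\lambda_{K,n}K/\sqrt n)$ to the uniform estimation error. Here
$K$ is the sieve dimension, while $\zeta_{K,n}$ and $\lambda_{K,n}$ measure the
size and conditioning of the basis. The consistency of sieve impulse responses
rests on this bound.

The original proof has two parts. The longer one shows that the sieve Gram matrix
converges. It starts from the matrix Bernstein inequality of \citet{tropp},
extends it to physically dependent matrices through interlaced blocks, and
transfers dependence coefficients from vectors to matrices. The other part
compares the feasible and infeasible Gram matrices, and then their inverses.

In this paper, we replace both parts. First, spline and wavelet spaces contain
the first-step regressors, so the feasible regression is a reparametrization of
the infeasible one. This reduces the theorem to a bound on a single scalar
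coefficient. Second, such a bound does not require the Gram matrix to converge.
It is enough to control its smallest eigenvalue up to a factor $\log K$, and this
follows from two applications of one quadratic inequality. The probabilistic
tools are Markov's inequality and, for the linear first step, the ergodic theorem.

\paragraph{Literature Review.}
We know of no proof of the theorem other than the original, which follows the
$\beta$-mixing theory of \citet{cc}. Our ingredients have classical sources.
Reparametrizations of least squares are standard \citep{lovell}, and regressions
on estimated residuals were studied by \citet{pagan}. For sieves that omit some
first-step regressors we use a perturbation identity of the type found in
\citet{wedin}. That least squares depends only on the lower tail of the Gram
matrix is stressed by \citet{oliveira} and, for $\beta$-mixing data, by
\citet{ziemann}. Our eigenvalue bound uses the Kaczmarz, or least-mean-squares,
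recursion. Its mean-square contraction is the argument of \citet{sv}, and the
quadratic inequality is a form of the energy inequality in \citet{clw} and
\citet{hsk}. The link between the convergence of this recursion and lower bounds
on Gram matrices is familiar in adaptive control as persistent excitation
\citep{aj}. The coupling is that of \citet{wu}. Our contribution is to combine
these ideas, with a delay in the recursion that absorbs the serial dependence.

\medskip
Section~\ref{sec:model} sets out the model, Section~\ref{sec:est} states the
assumptions and results, and Section~\ref{sec:concl} closes the discussion. The
proofs are in Appendices~\ref{app:proofs} and~\ref{app:dep}. As for notation,
$\norm{\cdot}$ is the Euclidean or spectral norm, $\norm{\cdot}_F$ is the
Frobenius norm, and $\epsilon_{s:t}=(\epsilon_s,\ldots,\epsilon_t)$. The norm
$\norm{\cdot}_\infty$ is the largest absolute component, maximized for functions
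over the regressor domain $\mathcal W_2$ defined below. We abbreviate ``with
probability approaching one'' as w.p.a.1.

\section{Model Framework}\label{sec:model}

\subsection{General Model}

Let $Z_t=(X_t,Y_t')'$, where $X_t$ is scalar and $Y_t\in\Real^{d_Y}$. For a fixed
lag order $p$, define the state $S_t:=(Z_t',\ldots,Z_{t-p+1}')'$ and the
first-step regressors $W_{1t}:=(1,S_{t-1}')'$. In pseudo-reduced form, the model is
\begin{equation}\label{eq:model}
\begin{split}
X_t&=\Pi_1'W_{1t}+\epsilon_{1t},\\
Y_t&=\mu_2+G_2(S_{t-1},X_t)+B_0^{21}\epsilon_{1t}+B_0^{22}\epsilon_{2t},
\end{split}
\end{equation}
where $G_2$ is an unknown function.

\subsection{Structural Framework}

Write $\epsilon_t=(\epsilon_{1t},\epsilon_{2t}')'$ and
$\mathcal F_t:=\sigma(Z_s,\epsilon_s:s\le t)$. As usual, calling the $\epsilon_t$
innovations means that $\epsilon_t$ is independent of $\mathcal F_{t-1}$.

\begin{assumption}\label{a:struct}
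The innovations are i.i.d.\ with mean zero. The components $\epsilon_{1t}$ and
$\epsilon_{2t}$ are independent, with positive definite variances $\Sigma_1$ and
$\Sigma_2$. The matrix $B_0^{22}$ is invertible.
\end{assumption}

\section{Estimation}\label{sec:est}

Set $W_{2t}:=(W_{1t}',X_t,\epsilon_{1t})'$, with generic value $w=(w_1',x,e)'$
and $w_1=(1,s')'$. The objects to estimate are $\Pi_1$ and the function
$\Pi_2(w):=\mu_2+G_2(s,x)+B_0^{21}e$. The first step regresses $X_t$ on $W_{1t}$,
giving $\wh\Pi_1$ and residuals
\begin{equation}\label{eq:resid}
\wh\epsilon_{1t}=\epsilon_{1t}-D'W_{1t},\qquad D:=\wh\Pi_1-\Pi_1 .
\end{equation}

\subsection{Semiparametric Series Estimation}

The second step uses a vector of $K=K(n)\ge3$ basis functions,
\[
b(w)=\big(1,\;b^\kappa(s,x)',\;e\big)',\qquad K=\kappa+2 .
\]
Let $\mathcal G$ be the span of its first $K-1$ entries. Let $B$ be the
$n\times K$ matrix with rows $b(W_{2t})'$, and let $\wh B$ be the same matrix
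with $\wh\epsilon_{1t}$ in place of $\epsilon_{1t}$ in the last column. If
$Y\in\Real^n$ collects the observations on one component of $Y_t$, the infeasible
and feasible estimators of the corresponding component $\pi_2$ of $\Pi_2$ are
\begin{align*}
\wh\pi_2^*(w)&=b(w)'\wh\theta^*,&\wh\theta^*&=(B'B)^{-1}B'Y,\\
\wh\pi_2(w)&=b(w)'\wh\theta,&\wh\theta&=(\wh B'\wh B)^{-1}\wh B'Y .
\end{align*}
Stacking components gives $\wh\Pi_2^*$ and $\wh\Pi_2$. We denote by $\wh\beta^*$
the last entry of $\wh\theta^*$, that is, the coefficient on the shock.

\subsection{Distributional and Sieve Assumptions}

\begin{assumption}\label{a:stat}
The process $\{Z_t\}$ is strictly stationary and ergodic. The variables $X_t$,
$Y_t$ and $\epsilon_{1t}$ take values in compact convex sets $\mathcal X$,
$\mathcal Y$ and $\mathcal E_1$ with nonempty interior.
\end{assumption}

The regressor domain is the compact convex set
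$\mathcal W_2:=\{1\}\times(\mathcal X\times\mathcal Y)^p\times\mathcal X\times\mathcal E_1$.
With $\Gamma:=\E[b(W_{2t})b(W_{2t})']$, define
\[
\zeta=\zeta_{K,n}:=\sup_{w\in\mathcal W_2}\norm{b(w)},\qquad
\lambda=\lambda_{K,n}:=\lambda_{\min}(\Gamma)^{-1/2}.
\]
Since $b$ contains the constant, $\zeta\ge1$.

\begin{assumption}\label{a:reg}
$\Gamma$ is nonsingular, and $b$ is Lipschitz on $\mathcal W_2$ with constant
$O(n^{\omega_1}K^{\omega_2})$ for some $\omega_1,\omega_2\ge0$.
\end{assumption}

\begin{assumption}\label{a:sieve}
Either (a) every coordinate of $w_1$ belongs to $\mathcal G$, or
(b) $\lambda\lesssim K/\log K$.
\end{assumption}

\begin{assumption}\label{a:dep}
There are measurable maps $\Phi^{(h)}$ with
$S_{t+h}=\Phi^{(h)}(S_t,\epsilon_{t+1:t+h})$, and constants $a_1,a_2>0$ and
$\tau\in(0,1]$, such that for all $t$ and all $h\ge1$
\[
\big\lVert S_{t+h}-\Phi^{(h)}(S_t^\circ,\epsilon_{t+1:t+h})\big\rVert_{L^2}
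\le a_1\exp(-a_2h^\tau).
\]
Here $\{S_t^\circ\}$ is a copy of $\{S_t\}$ independent of $\{Z_t,\epsilon_t\}$.
\end{assumption}

The sieve dimension may be any sequence such that
\begin{equation}\label{eq:growth}
\zeta^2\lambda^2(\log n)^{1/\tau}\log K=o(n).
\end{equation}

Assumptions~\ref{a:struct}--\ref{a:reg} are contained in Assumptions 1, 3, 4 and 7
of \citet{ballarin}, whose density and H\"older conditions we do not need. The
next two remarks explain why the other conditions also lose no generality.

\begin{remark}[Sieve]\label{rem:sieve}
Assumption~8 of \citet{ballarin} prescribes tensor splines or wavelets of degree
at least one. These spaces contain all affine functions \citep{deboor,cdv}, which
gives (a). Redundant columns must be removed for $\Gamma$ to be nonsingular,
because the constant appears twice and $\epsilon_{1t}=X_t-\Pi_1'W_{1t}$. Removing
the second constant and the linear term in $X_t$ preserves (a). The original
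proof does not specify a normalization, and uses Assumption~8 in the form
$\lambda\lesssim1$ (see the proof of its Lemma~A.1), which gives (b). We treat
both cases, so that the result holds under either reading.
\end{remark}

\begin{remark}[Dependence and growth]\label{rem:growth}
Assumption~\ref{a:dep} is Assumption~9$'$ of \citet{ballarin} in companion form
and with the weakest moment order. The independent copy is missing from the
display there, but appears in Definition~B.4 of that paper. The original theorem
also displays no limit on $K$, although one is needed, since $B'B$ is singular
when $K>n$. Its proof relies on Lemma~B.1 there, which requires
$\zeta^2\lambda^2q\log K=o(n)$ for a block length $q$ at which dependence is
polynomially small in $n$. Under Assumption~\ref{a:dep} this length is
$q\asymp(\log n)^{1/\tau}$, and the requirement becomes \eqref{eq:growth}. When
$\tau=1$ and $\zeta\lambda\lesssim\sqrt K$, it covers the whole range
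$K(\log n)^2=o(n)$ given in that paper.
\end{remark}

\subsection{Uniform Convergence and Consistency}

The following is Theorem~3.1 of \citet{ballarin}, together with the sharper rates
that our proof provides.

\begin{theorem}\label{thm:main}
Let $\{Z_t\}$ follow \eqref{eq:model}, and suppose that
Assumptions~\ref{a:struct}--\ref{a:dep} and \eqref{eq:growth} hold. Then the
estimators exist w.p.a.1, $\norm{\wh\Pi_1-\Pi_1}_\infty=O_P(n^{-1/2})$, and
\begin{equation}\label{eq:main}
\norm{\wh\Pi_2-\Pi_2}_\infty\le
O_P\Big(\zeta_{K,n}\lambda_{K,n}\frac{K}{\sqrt n}\Big)
+\norm{\wh\Pi_2^*-\Pi_2}_\infty .
\end{equation}
More precisely, $\norm{\wh\Pi_2-\wh\Pi_2^*}_\infty$ is
$O_P\big(\lambda\sqrt{(\log K)/n}\big)$ under Assumption~\ref{a:sieve}(a), and
$O_P\big(\zeta\lambda^2(\log K)/\sqrt n\big)$ under Assumption~\ref{a:sieve}(b).
\end{theorem}

In case (a), dependence and the growth of $K$ matter only in ruling out an
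exploding infeasible estimator. The first few lines of the proof already give the
next statement, which does not use Appendix~\ref{app:dep}.

\begin{corollary}\label{cor:free}
Suppose only that Assumptions~\ref{a:struct}, \ref{a:stat} and \ref{a:sieve}(a)
hold, and that $B$ has full column rank w.p.a.1. Then
\[
\norm{\wh\Pi_2-\wh\Pi_2^*}_\infty\le
O_P(n^{-1/2})\,\big(1+\norm{\wh\Pi_2^*-\Pi_2}_\infty\big).
\]
\end{corollary}

Thus, whenever the infeasible error is bounded in probability, the generated
regressor costs $O_P(n^{-1/2})$ in case (a), whatever the value of $K$. For
comparison, the first term in \eqref{eq:main} is of order $K^{3/2}/\sqrt n$ when
$\zeta\lambda\asymp\sqrt K$.

\section{Conclusion}\label{sec:concl}

The uniform bound for the two-step sieve estimator follows from least squares
algebra and a one-sided eigenvalue estimate. When the sieve contains the
first-step regressors, the feasible estimator inherits every uniform convergence
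rate of the infeasible one, down to $n^{-1/2}$. Like the original theorem, our
result leaves the error of the infeasible estimator as a separate term, for which
one can turn to \citet{cc}.

\newpage
\appendix
\begin{center}{\Large APPENDIX}\end{center}

\section{Proofs}\label{app:proofs}

Since $d_Y$ is fixed, it suffices to treat one component of $Y_t$.
Assumption~\ref{a:stat} gives $\norm{Y}\lesssim\sqrt n$ and
$\sup_{\mathcal W_2}\norm{w_1}<\infty$.

\subsection{Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:id}
Under Assumption~\ref{a:sieve}(a), if $B$ has full column rank then so does
$\wh B$, and
\[
\wh\pi_2(w)-\wh\pi_2^*(w)=\wh\beta^*\,D'w_1\qquad\text{for all }w\in\mathcal W_2 .
\]
\end{lemma}

\begin{proof}
Both regressions search over the functions $g+\beta e$ with $g\in\mathcal G$ and
$\beta\in\Real$. By \eqref{eq:resid},
\[
g(S_{t-1},X_t)+\beta\epsilon_{1t}
=\big[g(S_{t-1},X_t)+\beta D'W_{1t}\big]+\beta\wh\epsilon_{1t}.
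\]
Hence the bijection $(g,\beta)\mapsto(g+\beta D'w_1,\beta)$ of
$\mathcal G\times\Real$ turns each infeasible fit into a feasible fit with the
same fitted values. So $B$ and $\wh B$ have the same column space, and the
bijection maps the infeasible minimizer to the feasible one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{First step.} The matrix $Q:=\E[W_{1t}W_{1t}']$ is nonsingular, because no
nontrivial linear combination of $Z_{t-1},\ldots,Z_{t-p}$ is constant. Indeed, let
$Z_{t-j}$ be the most recent lag with a nonzero coefficient $(c_X,c_Y')'$. If
$c_Y\ne0$, the combination has variance $c_Y'B_0^{22}\Sigma_2(B_0^{22})'c_Y>0$
given $\mathcal F_{t-j-1}$ and $\epsilon_{1,t-j}$. If $c_Y=0$, it has variance
$c_X^2\Sigma_1>0$ given $\mathcal F_{t-j-1}$. Now
\[
D=\Big(\frac1n\sum_{t=1}^nW_{1t}W_{1t}'\Big)^{-1}
\frac1n\sum_{t=1}^nW_{1t}\epsilon_{1t}.
\]
The first average tends to $Q$ by the ergodic theorem. The second averages
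martingale differences, so its mean squared norm is
$\Sigma_1\operatorname{tr}(Q)/n$. Thus $\norm D=O_P(n^{-1/2})$.

\emph{Second step.} Let $\sigma:=\lambda_{\min}(B'B)^{1/2}$.
Proposition~\ref{prop:gram} below shows that $\sigma>0$ w.p.a.1 and
$\sigma^{-2}=O_P(\lambda^2(\log K)/n)$. Therefore
\begin{equation}\label{eq:beta}
|\wh\beta^*|\le\norm{\wh\theta^*}\le\norm Y/\sigma=O_P\big(\lambda\sqrt{\log K}\big).
\end{equation}

In case (a), Lemma~\ref{lem:id} now gives
$\norm{\wh\pi_2-\wh\pi_2^*}_\infty\lesssim|\wh\beta^*|\,\norm D
=O_P\big(\lambda\sqrt{(\log K)/n}\big)$.

In case (b), write $\wh B=B+\nu\iota'$, where $\iota$ is the last unit vector of
$\Real^K$ and $\nu_t=-D'W_{1t}$. Then $\norm\nu=O_P(1)$, while
$\sigma^{-1}=o_P(1)$ by \eqref{eq:growth}. So w.p.a.1 the smallest singular value
of $\wh B$ is at least $\sigma-\norm\nu\ge\sigma/2$. The residual
$u:=Y-B\wh\theta^*$ satisfies $B'u=0$ and $\norm u\le\norm Y$. Since
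$Y-\wh B\wh\theta^*=u-\wh\beta^*\nu$ and $\wh B'u=\iota\,\nu'u$,
\[
\wh\theta-\wh\theta^*
=(\wh B'\wh B)^{-1}\iota\,\nu'u-\wh\beta^*(\wh B'\wh B)^{-1}\wh B'\nu .
\]
Together with \eqref{eq:beta}, this yields
\[
\norm{\wh\pi_2-\wh\pi_2^*}_\infty\le\zeta\norm{\wh\theta-\wh\theta^*}
\le\zeta\,(4+2)\frac{\norm\nu\,\norm Y}{\sigma^2}
=O_P\Big(\frac{\zeta\lambda^2\log K}{\sqrt n}\Big).
\]

Both rates are $O(\zeta\lambda K/\sqrt n)$, the first because $\zeta\ge1$ and the
second because $\lambda\log K\lesssim K$. The triangle inequality gives
\eqref{eq:main}.
\end{proof}

\subsection{Corollary~\ref{cor:free}}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Let $\beta_0$ be the coefficient on $e$ in $\pi_2$, and let $\ell>0$ be the length
of $\mathcal E_1$. The function $\wh\pi_2^*-\pi_2$ is affine in $e$ with slope
$\wh\beta^*-\beta_0$. Evaluating it at the two endpoints of $\mathcal E_1$, with
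the other arguments fixed, gives
$|\wh\beta^*|\le|\beta_0|+(2/\ell)\norm{\wh\pi_2^*-\pi_2}_\infty$. The claim
follows from Lemma~\ref{lem:id} and $\norm D=O_P(n^{-1/2})$, whose proof used only
Assumptions~\ref{a:struct} and~\ref{a:stat}.
\end{proof}

\section{Dependence Conditions}\label{app:dep}

It remains to bound $\sigma$ from below. The idea is that a product of the
contractions $I_K-\eta v_tv_t'$ shrinks all vectors, yet it can move a vector $x$
only if the numbers $v_t'x$ are not too small.

\subsection{A Lower Bound for Gram Matrices}

\begin{lemma}\label{lem:gram}
Let $v_1,\ldots,v_n$ be random vectors in $\Real^K$, $K\ge3$, with
$\norm{v_t}\le R$ for some $R\ge1$, and let $q\ge1$ be an integer. Suppose that
for each $t$ there is a vector $v_t^\circ$, independent of $(v_s)_{s\le t-q}$,
such that $\E[v_t^\circ v_t^{\circ\prime}]=I_K$ and
$\E\norm{v_t-v_t^\circ}^2\le\delta$. If $\alpha\in(0,1)$ and
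$4qR^2\log(K/\alpha)\le n$, then
\[
\P\bigg(\lambda_{\min}\Big(\sum_{t=1}^nv_tv_t'\Big)<\frac{n}{16\log(K/\alpha)}\bigg)
\le4\alpha+8\delta .
\]
\end{lemma}

\begin{proof}
Put $\eta:=4q\log(K/\alpha)/n$, so that $\eta\le R^{-2}\le1$ and $q\le n$. Define
\[
M_t:=I_K\quad(t\le0),\qquad M_t:=(I_K-\eta v_tv_t')M_{t-q}\quad(1\le t\le n).
\]
Then $\norm{M_t}\le1$, and $M_t$ is a function of $(v_s)_{s\le t}$. Expanding the
square and using $\eta\norm{v_t}^2\le1$, we have for all $x,y\in\Real^K$
\begin{equation}\label{eq:energy}
\begin{split}
\norm{x-(I_K-\eta v_tv_t')y}^2-\norm{x-y}^2
&=2\eta(v_t'y)(v_t'x-v_t'y)+\eta^2\norm{v_t}^2(v_t'y)^2\\
&\le\eta(v_t'x)^2-\eta(v_t'x-v_t'y)^2 .
\end{split}
\end{equation}
We use \eqref{eq:energy} twice, each time with the bound
$\norm{z-\tilde z}^2\ge\frac12\norm z^2-\norm{\tilde z}^2$.

First take $x=0$ and sum over the columns $y$ of $M_{t-q}$. This gives
$\norm{M_t}_F^2\le\norm{M_{t-q}}_F^2-\eta\norm{M_{t-q}'v_t}^2$. Let
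$\phi_t:=\E\norm{M_t}_F^2$. As $v_t^\circ$ is independent of $M_{t-q}$,
\[
\E\norm{M_{t-q}'v_t}^2\ge\tfrac12\E\norm{M_{t-q}'v_t^\circ}^2-\delta
=\tfrac12\phi_{t-q}-\delta ,
\]
and so $\phi_t-2\delta\le(1-\eta/2)(\phi_{t-q}-2\delta)$. For $n-q<t\le n$, we
iterate this inequality $\lceil t/q\rceil\ge\lfloor n/q\rfloor\ge n/(2q)$ times
to obtain
\begin{equation}\label{eq:decay}
\phi_t\le K\exp\big(-\eta n/(4q)\big)+2\delta=\alpha+2\delta .
\end{equation}

Next take any unit vector $x$ and $y=M_{t-q}x$, and drop the last term of
\eqref{eq:energy}. The sum over $t=1,\ldots,n$ telescopes:
\[
\eta\sum_{t=1}^n(v_t'x)^2\ \ge\sum_{t=n-q+1}^n\norm{x-M_tx}^2
\ \ge\ \frac q2-\sum_{t=n-q+1}^n\norm{M_t}_F^2 .
\]
The last sum does not depend on $x$. By \eqref{eq:decay} and Markov's inequality,
it exceeds $q/4$ with probability at most $4\alpha+8\delta$. Outside this event,
the smallest eigenvalue is at least $q/(4\eta)=n/(16\log(K/\alpha))$.
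\end{proof}

\subsection{Physical Dependence}

\begin{proposition}\label{prop:gram}
Under Assumptions~\ref{a:struct}, \ref{a:stat}, \ref{a:reg}, \ref{a:dep} and
\eqref{eq:growth}, $B'B$ is nonsingular w.p.a.1 and
$\lambda_{\min}(B'B)^{-1}=O_P(\lambda^2(\log K)/n)$.
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:gram} to $v_t:=\Gamma^{-1/2}b(W_{2t})$ with
$R:=\zeta\lambda$. We have $K=\E\norm{v_t}^2\le R^2$ and $\lambda\le R$, and
\eqref{eq:growth} gives $R^2\le n$ for large $n$. Hence $\Gamma^{-1/2}b$ has
Lipschitz constant $O(n^{c-1/2})$, where $c:=1+\omega_1+\omega_2$. Set
$h:=\lceil(c\,a_2^{-1}\log n)^{1/\tau}\rceil$ and $q:=h+1$.

By \eqref{eq:model}, $W_{2t}$ is a fixed affine function of $\epsilon_{1t}$ and
$S_{t-1}=\Phi^{(h)}(S_{t-q},\epsilon_{t-q+1:t-1})$. Define $W_{2t}^\circ$ by
replacing $S_{t-q}$ with $S_{t-q}^\circ$ in this expression. Both states have the
same law and are independent of $\epsilon_{t-q+1:t}$, so $W_{2t}^\circ$ has the
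law of $W_{2t}$. It is independent of $\mathcal F_{t-q}$, and
Assumption~\ref{a:dep} gives $\norm{W_{2t}-W_{2t}^\circ}_{L^2}=O(n^{-c})$. Thus
$v_t^\circ:=\Gamma^{-1/2}b(W_{2t}^\circ)$ meets the conditions of the lemma with
$\delta=O(1/n)$.

For each fixed $\alpha\in(0,1)$, \eqref{eq:growth} implies
$4qR^2\log(K/\alpha)\le n$ for large $n$. Since
$B'B=\Gamma^{1/2}(\sum_tv_tv_t')\Gamma^{1/2}$, the lemma gives
\[
\limsup_{n\to\infty}\,
\P\Big(\lambda_{\min}(B'B)<\frac{n}{16\lambda^2\log(K/\alpha)}\Big)\le4\alpha .
\]
Both claims follow, because $\log(K/\alpha)\le(1+\log(1/\alpha))\log K$ and
$\alpha$ is arbitrary.
\end{proof}

\begin{remark}
The choice of $q$ served only to make $\delta\to0$. Any delay $q$ with this
property and with $\zeta^2\lambda^2q\log K=o(n)$ works equally well. If one
assumes instead that the orthonormalized Gram matrix converges to $I_K$, as in
Assumption~9 of \citet{ballarin}, Proposition~\ref{prop:gram} is immediate and
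this appendix is not needed.
\end{remark}

\end{document}
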